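\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\leg}{\mathrm{leg}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Cutoff for beta-Jacobi processes with at least four particles, at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the total variation mixing time of the beta-Jacobi process with $n\ge4$ particles, for every $\beta>0$ and all $p,q>n-1$, up to an additive error of the order of the relaxation time. The constants do not depend on $n,\beta,p,q$. This covers the weakly repulsive regime, where multiple collisions can occur at the edges and the curvature is not bounded from below. A sequence of such processes has a cutoff if and only if $n+\beta(p+q)\to\infty$. When $n\to\infty$, with $\beta,p,q$ depending arbitrarily on $n$, we find all the limit profiles. They are the Gaussian profile, the Gumbel profile, and a two-parameter family given by Poisson point processes.
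\end{abstract}

\section{Introduction}

Fix $n\ge1$, $\beta>0$ and $p,q>n-1$, and let $B^1,\dots,B^n$ be independent Brownian motions. The beta-Jacobi process lives in $\W=\{0\le x_1\le\dots\le x_n\le1\}$ and is described by the SDEs
\begin{equation}\label{eq:main}
dX^i_t=\sqrt{2X^i_t(1-X^i_t)}\,dB^i_t+\frac\beta2\Bigg[p-(p+q)X^i_t+\sum_{j\ne i}\frac{X^i_t(1-X^j_t)+X^j_t(1-X^i_t)}{X^i_t-X^j_t}\Bigg]dt.\tag{J(p,q)}
\end{equation}
This is the system of Demni \cite{Dem} and Kahn \cite{Kahn}, run at half speed. Its equilibrium is the beta-Jacobi ensemble, the probability measure on $\W$ given by
\[
\rho(dx)\propto\prod_{i}x_i^{a-1}(1-x_i)^{b-1}\prod_{i<j}(x_j-x_i)^\beta\,dx,\qquad a=\frac\beta2(p-n+1),\quad b=\frac\beta2(q-n+1).
\]
For $\beta<1$, strong solutions are built in \cite{Kahn} up to the first multiple collision at an edge. The transition semigroup $(P_t)$ can be defined for all the parameters above and all starting points, and it gives the law of every global solution (Lemma \ref{lem:semigroup}). Our statements are about this semigroup.

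We want to know how long the system takes to reach $\rho$. Set
\[
d_x(t)=\|P_t(x,\cdot)-\rho\|_{\TV},\qquad d(t)=\sup_{x\in\W}d_x(t),\qquad \tmix(\delta)=\inf\{t\ge0:d(t)\le\delta\}.
\]
A sequence of processes has a \emph{cutoff} if $\tmix(\delta)/\tmix(1/4)\to1$ for all $\delta\in(0,1)$. We look for an answer that is uniform in the four parameters.

There are two difficulties. The first is the one met in \cite{Kahn}. In the variables $\arcsin\sqrt{x_i}$ the system is a gradient diffusion, but the Hessian of its potential is not bounded from below when $\beta(p\wedge q-n+1)<1$. Arguments based on curvature are then unavailable. The second is that the nature of the process changes with the parameters. For $\beta$ of order one it describes eigenvalues of random matrices. As $\beta\to0$ with $n,p,q$ fixed, $\rho$ concentrates on configurations of zeros and ones, and the system resembles an urn.

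\paragraph{}
Our main result, Theorem \ref{thm:mixing}, says that for $n\ge4$ and $q\ge p>n-1$,
\[
\tmix(\delta)=\frac1\lambda\Bigg[\log\min\bigg(N,\sqrt{\frac{N(p+q)}p}\bigg)+O_\delta(1)\Bigg],\qquad \lambda=\frac{\beta(p+q)}2,\quad N=n(1+\lambda),
\]
where the bound on the error depends on $\delta$ only. Here $\lambda$ is the spectral gap. The formula is false for $n=2$ and $n=3$ (Remark \ref{rem:small}). Theorem \ref{thm:profile} gives the limit of the distance inside the cutoff window when $n\to\infty$, from any sequence of starting points. Both rest on Proposition \ref{prop:reg}, a smoothing estimate whose constant does not depend on the parameters.

The rest of this introduction reviews earlier work. The results are stated in Section \ref{sec:results}. Section \ref{sec:semigroup} constructs the semigroup and proves Proposition \ref{prop:reg}. The two theorems are proved in Sections \ref{sec:mixing} and \ref{sec:profile}. The Appendix collects the known facts on Jack and Jacobi polynomials that we use.

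\paragraph{Link with curved diffusions.}
Boursier, Chafa\"i and Labb\'e \cite{BCL} proved cutoff for the Dyson--Ornstein--Uhlenbeck process. Chafa\"i and Fathi \cite{CF} treated diffusions whose spectral gap equals their curvature bound. Salez \cite{Sal} showed that non-negatively curved diffusions have a cutoff as soon as the mixing time is much larger than the relaxation time. This criterion applies to \eqref{eq:main} when the potential is convex, but it does not locate the cutoff or give its profile. The work closest to ours is that of Chan-Ashing \cite{CA}, who studies cutoff for the Jacobi system by curvature methods. We use no convexity.

\paragraph{Link with Grassmannians and with the Bernoulli--Laplace urn.}
For $\beta\in\{1,2,4\}$, $p=n$ and integer $q\ge n$, the process started from $\one=(1,\dots,1)$ is the radial part of a Brownian motion on a Grassmannian. Its cutoff was proved by M\'eliot \cite{Mel}, and our formula gives back his time $\lambda^{-1}\log(p+q)$.

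For the other end of the range of $\beta$, let $L$ be the generator of \eqref{eq:main}. It acts on the elementary symmetric polynomials by
\begin{equation}\label{eq:ek}
Le_k=\tfrac\beta2\big[(n-k+1)(p-k+1)e_{k-1}-k(p+q-k+1)e_k\big].
\end{equation}
Thus $\beta$ enters only through the time scale, a fact exploited by Voit \cite{Voit}. For integer $p,q$, the same relations hold for the functions $K\mapsto\binom Kk$ under the chain with rates $\frac\beta2(n-K)(p-K)$ upwards and $\frac\beta2K(q-n+K)$ downwards. This chain is the Bernoulli--Laplace urn. Its cutoff is due to Diaconis and Shahshahani \cite{DS}, and its Gaussian, Poisson and Gumbel profiles to Olesker-Taylor and Schmid \cite{OS}. Our theorems describe the whole passage from the urn to random matrices, and on to $\beta\to\infty$.

\paragraph{Link with other works.}
The $\ell^1$ contraction of \eqref{eq:main} appears in \cite[Lemma 3.1]{Kahn}, following the uniqueness argument of Graczyk and Ma{\l}ecki \cite{GM}. See \cite{Mal} for recent progress on existence for systems with weak repulsion. The idea of following the area between two ordered copies, through the bracket of its martingale part, is used for instance in \cite{CLL}. Our lower bound is the second moment method of \cite{DS,Wil}. Obtaining a profile by truncating an eigenfunction expansion is an idea of Teyssier \cite{Tey}.

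\section{Results}\label{sec:results}

\begin{remark}
The map $x\mapsto(1-x_n,\dots,1-x_1)$ exchanges $p$ and $q$ and does not change $d(t)$. We therefore assume from now on that $q\ge p>n-1$.
\end{remark}

Throughout the paper,
\[
\theta=\frac\beta2,\qquad m=p+q,\qquad \alpha=\frac pm\le\frac12,\qquad \lambda=\theta m,\qquad N=n(1+\lambda),\qquad M=\frac N\alpha .
\]
We also write $S(x)=\sum_ix_i$ and $\bar x=S(x)/n$. Note that $\lambda=a+b+2\theta(n-1)$ and $LS=-\lambda(S-n\alpha)$.

\begin{theorem}\label{thm:mixing}
Let $t_*=\lambda^{-1}\log\min(N,\sqrt M)$. There is a universal constant $C$ such that, for all $n\ge4$, $\beta>0$, $q\ge p>n-1$ and $t\ge0$,
\begin{equation}\label{eq:mixing}
1-Ce^{\lambda(t-t_*)}\le d(t)\le Ce^{-\lambda(t-t_*)}.
\end{equation}
Moreover,
\begin{itemize}
\item[(i)] $|\tmix(\delta)-t_*|\le\lambda^{-1}\log\frac{C}{\delta(1-\delta)}$ for all $\delta\in(0,1)$;
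\item[(ii)] a sequence of such processes has a cutoff if and only if $N\to\infty$, that is, $n+\beta(p+q)\to\infty$.
\end{itemize}
\end{theorem}

For example, if $p$ and $q$ are of order $n$, the mixing time is
\[
\frac{\log n+\log(1+\beta n)+O_\delta(1)}{\beta(p+q)}.
\]
The coefficient of $\log n$ in the numerator goes from $1$ to $2$ as $\beta$ goes from $1/n$ to $1$.

\begin{remark}\label{rem:small}
For $n=2$ and for $n=3$, no constant $C$ makes the upper bound in \eqref{eq:mixing} true for all $\beta,p,q$. This is checked at the end of Section \ref{sec:mixing}.
\end{remark}

To describe the window, we introduce
\[
D=N\,\frac{m-1}{m-n},\qquad \gamma=D\,\frac pq .
\]
For $n\ge4$ we have $N\le D\le\frac52N$ and $N\alpha\le\gamma\le5N\alpha$. Let $\kappa_\lambda$ be the law of $(1+\lambda)Y$, where $Y$ has the $\mathrm{Beta}(1,\lambda)$ distribution. Its limits $\kappa_0$ and $\kappa_\infty$ are the Dirac mass at $1$ and the exponential law of mean $1$. Let $\Pi(\Lambda)$ be the law of the Poisson point process on $(0,\infty)$ with intensity $\Lambda$.

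\begin{theorem}\label{thm:profile}
Let $n\to\infty$, with $\beta>0$ and $q\ge p>n-1$ depending arbitrarily on $n$. Fix $u\in\mathbb R$. Let $x=x^{(n)}\in\W$ satisfy $(\bar x-\alpha)/(1-\alpha)\to r\in[-1,1]$, and put $v=|r|e^{-u}$.
\begin{itemize}
\item[(i)] If $\gamma\to\infty$, then
\[
d_x\Big(\frac{\log(D/\sqrt\gamma)+u}\lambda\Big)\longrightarrow\|\mathcal N(v,1)-\mathcal N(0,1)\|_{\TV}.
\]
\item[(ii)] If $\gamma\to\gamma_0\in(0,\infty)$ and $\lambda\to\lambda_0\in[0,\infty]$, then, with $\kappa=\kappa_{\lambda_0}$ and $\Lambda(dw)=\gamma_0w^{-1}\kappa(dw)$,
\[
d_x\Big(\frac{\log D+u}\lambda\Big)\longrightarrow\|\Pi(\Lambda+v\kappa)-\Pi(\Lambda)\|_{\TV}.
\]
\item[(iii)] If $\gamma\to0$, then
\[
d_x\Big(\frac{\log D+u}\lambda\Big)\longrightarrow1-e^{-v}.
\]
\end{itemize}
In each case the worst-case distance $d$ has the same limit with $v=e^{-u}$.
\end{theorem}

Every sequence of parameters has a subsequence of one of these three types, so the list is complete. When $\lambda_0=0$, the limit in (ii) is the distance between the Poisson laws with means $\gamma_0+v$ and $\gamma_0$, as for the urn.

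The next proposition strengthens the $\ell^1$ contraction into a bound in total variation.

\begin{proposition}\label{prop:reg}
For all $n\ge1$, $\beta>0$, $p,q>n-1$, $x,y\in\W$ and $t\ge h>0$,
\[
\|P_t(x,\cdot)-P_t(y,\cdot)\|_{\TV}\le\Big(1+\frac1h\Big)e^{-\lambda(t-h)}\sum_i|x_i-y_i|.
\]
In particular, $d(t)\le eNe^{-\lambda t}$ for all $t\ge0$.
\end{proposition}

\section{Properties of the semigroup}\label{sec:semigroup}

The generator of \eqref{eq:main} is $L=L_0+L_1$, where
\[
L_0=\sum_ix_i(1-x_i)\partial_i^2,\qquad L_1=\sum_iF_i\partial_i,\qquad F_i=a(1-x_i)-bx_i+2\theta\sum_{j\ne i}\frac{x_i(1-x_i)}{x_i-x_j}.
\]
If $f$ is a symmetric polynomial, then $x_i(1-x_i)\partial_if-x_j(1-x_j)\partial_jf$ is divisible by $x_i-x_j$. So $L_0$ and $L_1$ preserve the finite-dimensional space of symmetric polynomials of degree at most $k$, for each $k$. On these spaces we define
\begin{equation}\label{eq:trotter}
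P_t=e^{tL}=\lim_{j\to\infty}\big(e^{tL_0/j}e^{tL_1/j}\big)^j .
\end{equation}

\begin{lemma}\label{lem:semigroup}
The operators $P_t$ extend to a Feller semigroup on $\W$, reversible with respect to $\rho$. If $X$ is a global solution of \eqref{eq:main} started from $x$, then $X_t$ has law $P_t(x,\cdot)$.
\end{lemma}

\begin{proof}
The operator $L_0$ generates $n$ independent Wright--Fisher diffusions. Next, $F_i=x_i(1-x_i)\partial_i\log\Psi$, where
\[
\Psi(x)=\prod_ix_i^a(1-x_i)^b\prod_{i<j}(x_j-x_i)^{2\theta}.
\]
This function vanishes exactly on the boundary of $\W$ and does not decrease along $\dot x=F(x)$. Hence this equation has a global forward flow $\phi_t$ on the interior of $\W$, and $e^{tL_1}f=f\circ\phi_t$ there.

Both factors in \eqref{eq:trotter} therefore fix the constants and preserve non-negativity on $\W$, and so does $P_t$. Symmetric polynomials are dense in $C(\W)$, which gives the extension. Reversibility follows from Lemma \ref{lem:jacobi}. Finally, a solution $X$ has distinct coordinates at almost all times, so It\^o's formula shows that $s\mapsto P_{t-s}f(X_s)$ is a martingale for each symmetric polynomial $f$.
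\end{proof}

For a symmetric polynomial $f$, let $\Lip(f)=\max_i\sup_\W|\partial_if|$.

\begin{proof}[Proof of Proposition \ref{prop:reg}]
We prove that, for symmetric polynomials,
\begin{equation}\label{eq:lip}
\Lip(P_tf)\le e^{-\lambda t}\Lip(f),\qquad\text{and}\qquad \Lip(P_hf)\le1+\frac1h\quad\text{if }0\le f\le1\text{ on }\W.
\end{equation}
The first assertion of the proposition follows by density. The second follows by taking $h=1/\lambda$ and integrating $y$ against $\rho$, the case $t<1/\lambda$ being trivial.

Say that $f$ has modulus $\psi$ if $|f(y)-f(x)|\le\psi(S(y)-S(x))$ whenever $x\le y$ coordinatewise. Sorting preserves this order, so it does not matter whether $x,y$ range over $\W$ or over $[0,1]^n$. Having the modulus $z\mapsto Kz$ is the same as $\Lip(f)\le K$.

For $j\ne i$ we have $\partial_jF_i\ge0$. So the Jacobian matrix of $\phi_t$ has non-negative entries, and $\phi_t$ preserves the order on the convex interior of $\W$. Also $\sum_iF_i=-\lambda(S-n\alpha)$. Consequently, if $f$ has a continuous modulus $\psi$, then $e^{tL_1}f$ has modulus $\psi(e^{-\lambda t}\,\cdot)$.

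To treat $L_0$, let $x\le y$. Run, independently for each $i$, a neutral Wright--Fisher diffusion with three types and initial frequencies $(x_i,y_i-x_i,1-y_i)$. Call $Y^i$ and $\Delta^i$ its first two frequencies. Each of $Y^i$, $\Delta^i$ and $Y^i+\Delta^i$ has generator $z(1-z)\partial_z^2$. With $\Delta=\sum_i\Delta^i$, we get
\[
|e^{tL_0}f(y)-e^{tL_0}f(x)|\le\E\,\psi(\Delta_t).
\]
The process $\Delta$ is a martingale, so $e^{tL_0}$ preserves linear moduli. By \eqref{eq:trotter}, this proves the first half of \eqref{eq:lip}.

For the second half, note that
\[
d\langle\Delta\rangle_s=2\sum_i\Delta^i_s(1-\Delta^i_s)\,ds\ge2\Delta_s(1-\Delta_s)\,ds .
\]
For $k>1$, let $\psi_k(z)=1-(1-z)_+^k$. This function is concave and non-decreasing, and for $0\le z<1$,
\[
k(k-1)\,\partial_k\psi_k(z)=-k(k-1)(1-z)^k\log(1-z)\le k(k-1)z(1-z)^{k-1}=-z(1-z)\psi_k''(z).
\]
Let $k(\cdot)$ solve $k'=-k(k-1)$ with $k(0)=k_0>1$. If $\Delta_0<1$, then $s\mapsto\psi_{k(t-s)}(\Delta_s)$, stopped when $\Delta$ reaches $1$, is a bounded supermartingale. Since $\psi_k\le1=\psi_k(1)$, we obtain $\E\,\psi_{k_0}(\Delta_t)\le\psi_{k(t)}(\Delta_0)$. This inequality is trivial if $\Delta_0\ge1$.

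By \eqref{eq:trotter}, $P_h$ thus maps functions of modulus $\psi_{k_0}$ to functions of modulus $\psi_{k(h)}$. We have $\psi_{k(h)}(z)\le k(h)z$, and $k(h)\le(1-e^{-h})^{-1}\le1+1/h$ whatever $k_0$ is. Finally, if $0\le f\le1$ and $\Lip(f)\le K$, then $f$ has modulus $\min(1,Kz)\le\psi_{k_0}(z)/\psi_{k_0}(1/K)$. We conclude by letting $k_0\to\infty$.
\end{proof}

Eigenfunction estimates in $L^2(\rho)$ degenerate when $p$ approaches $n-1$. The next lemma lets us move away from this boundary.

\begin{lemma}\label{lem:pert}
Let primes refer to the process with the same $n$ and $\beta$ and with $a'=a+\delta$, $b'=b+\delta$, where $\delta>0$. For all $x\in\W$, $t\ge0$ and $h>0$,
\[
d_x(t+h)\le d'_x(t)+\frac{2n\delta}\lambda\Big(1+\frac1h\Big).
\]
The same inequality holds with $d_x$ and $d'_x$ exchanged.
\end{lemma}

\begin{proof}
Let $f$ be a symmetric polynomial with values in $[0,1]$ on $\W$, and let $g=P_hf$. Since $L'-L=\delta\sum_i(1-2x_i)\partial_i$, the bounds \eqref{eq:lip} give
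\[
\|P'_tg-P_tg\|_\infty=\Big\|\int_0^tP'_{t-s}(L'-L)P_sg\,ds\Big\|_\infty\le\frac{n\delta}\lambda\Big(1+\frac1h\Big).
\]
Letting $t\to\infty$, we get the same bound for $|\rho'(g)-\rho(g)|$. It remains to use $\rho(g)=\rho(f)$ and $|P'_tg(x)-\rho'(g)|\le d'_x(t)$. The roles of the two processes can be exchanged because $\lambda'\ge\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:mixing}}\label{sec:mixing}

In this section $n\ge4$, except in the proof of Remark \ref{rem:small}. The letter $C$ denotes universal constants. We use the notation of the Appendix. In particular $\mu$ is a Young diagram with at most $n$ rows, the box $(i,l)$ has content $c=l-1-\theta(i-1)$, and $J_\mu$ is the Jacobi polynomial, with $LJ_\mu=-E_\mu J_\mu$. Norms are those of $L^1(\rho)$, $L^2(\rho)$ and $C(\W)$. Put
\[
h_\mu=\|J_\mu\|_2^2,\qquad U_\mu(t)=e^{-E_\mu t}\,\frac{\|J_\mu\|_\infty\|J_\mu\|_1}{h_\mu}.
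\]
If $\sum_\mu U_\mu(t)<\infty$, then the series
\begin{equation}\label{eq:series}
p_t(x,\cdot)=\sum_\mu e^{-E_\mu t}\,\frac{J_\mu(x)J_\mu}{h_\mu}
\end{equation}
converges in $L^1(\rho)$. Integrating it against each $J_\nu$ shows that it is the density of $P_t(x,\cdot)$ with respect to $\rho$. Hence $d(t)\le\sum_{\mu\ne\emptyset}U_\mu(t)$.

We estimate $U_\mu$ column by column. Let $j_k$ be the number of columns of length $k$ in $\mu$. Then
\[
\frac{E_\mu}\lambda=\eps(\mu)+\zeta(\mu),\qquad \eps(\mu)=\sum_kj_k\eps_k,\quad \eps_k=k\Big(1-\frac{k-1}m\Big),\quad\zeta(\mu)=\frac2\lambda\sum_{(i,l)\in\mu}(l-1).
\]
Call a column \emph{long} if its length is $n-1$ or $n$. There are $\mu_{n-1}$ long columns. Since $m>2(n-1)$,
\begin{equation}\label{eq:eps}
\max(1,k/2)\le\eps_k\le k\quad(1\le k\le n),\qquad\qquad \eps_{n-1},\ \eps_n\ge n/2\ge2 .
\end{equation}
The last inequality is the reason for assuming $n\ge4$. We also set $g_i=\lambda-2\theta(i-1)\ge a+b$, and $\omega_i=(n-1)/(n-i)$ for $i<n$. For $i<n$ and $k<n$,
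\begin{equation}\label{eq:omega}
g_i\ge\frac\lambda{\omega_i},\qquad p-i+1\ge\frac p{\omega_i},\qquad \prod_{i\le k}\omega_i\le\frac{k^k}{k!}\le e^k .
\end{equation}

\begin{lemma}\label{lem:sup}
We have $\|J_\mu\|_\infty\le C^{|\mu|}e^{\zeta(\mu)}$. If $m\ge4n$, we also have $\|J_\mu\|_1\le C^{|\mu|}e^{\zeta(\mu)}[\theta p]_\mu/[\lambda]_\mu$.
\end{lemma}

\begin{proof}
Consider the chains $\mu=\mu^0\supset\mu^1\supset\dots\supset\mu^k$, with $k\ge0$, in which one box is removed at each step. Let $c_j$ be the content of the $j$-th removed box, and let $W_j=\lambda+2c_j>0$. Solving $LJ_\mu=-E_\mu J_\mu$ recursively with Lemma \ref{lem:jack}(3) gives
\begin{equation}\label{eq:chains}
J_\mu=\sum_{\text{chains}}(-1)^k\,\Omega_{\mu^k}\prod_{j=1}^k\binom{\mu^{j-1}}{\mu^j}\frac{\theta p+c_j}{W_1+\dots+W_j}.
\end{equation}
We claim that for each chain
\begin{equation}\label{eq:claim}
\prod_{j=1}^k\frac{W_j}{W_1+\dots+W_j}\le\frac{4^k}{k!}\,e^{E_\mu/\lambda+2|\mu|}.
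\end{equation}
Split the removed boxes into the $k_1$ boxes of row $n$ and the $k_2$ others. In each denominator, keep only the boxes of the same class as the box in the numerator.

The boxes of row $n$ are removed in decreasing order of $W$, so they contribute at most $1/k_1!$. Let $V_1\le\dots\le V_{k_2}$ be the values of $W$ on the other boxes. Any $j$ of these values sum to at least $\frac j2V_{\lceil j/2\rceil}$. So these boxes contribute at most
\[
\frac{2^{k_2}}{k_2!}\prod_j\frac{V_j}\lambda\prod_j\frac\lambda{V_{\lceil j/2\rceil}}.
\]
The first product is at most $\exp(\sum_jV_j/\lambda)\le e^{E_\mu/\lambda}$. In the second, each box appears at most twice, and a box of row $i$ gives a factor at most $\omega_i$. By \eqref{eq:omega}, the second product is at most $e^{2|\mu|}$. Since $k_1!k_2!\ge2^{-k}k!$, this proves \eqref{eq:claim}.

By Lemma \ref{lem:jack}(2), the products of binomial coefficients sum to $k!\binom{|\mu|}k$ over the chains of length $k$. The first bound follows, because $0<\theta p+c_j\le W_j$ and $0\le\Omega_\nu\le1$. For the second, we use $\|\Omega_\nu\|_1=[\theta p]_\nu/[\lambda]_\nu$ and factor out $[\theta p]_\mu/[\lambda]_\mu$. This replaces $\theta p+c_j$ by $\lambda+c_j$, which is at most $2W_j$ when $m\ge4n$.
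\end{proof}

We next put the known norms of the Jacobi polynomials in a form where every factor is positive.

\begin{lemma}\label{lem:norm}
We have $h_\mu=n^{-|\mu|}G_\mu^{-1}\prod_{(i,l)\in\mu}T_\mu(i,l)$, where
\begin{equation}\label{eq:T}
T_\mu(i,l)=\frac{\theta p+c}{\lambda+2c}\cdot\frac{\theta q+c}{\lambda+2c}\cdot\frac{\lambda+c-\theta n}{\lambda+c-\theta i}\cdot\frac{g_i+l-2}{g_i+2l-3}\cdot\frac{\prod_{j<i}\big(1+\frac\theta{z_j-1}\big)\big(1-\frac\theta{z_j}\big)}{\lambda+2c+1}
\end{equation}
and $z_j=\lambda+c+\mu_j-\theta(j-1)$. The third factor is read as $1$ if $i=n$, and the fourth as $1$ if $l=1$.
\end{lemma}

\begin{proof}
By continuity we may assume that the parameters are generic. We build the diagram row by row. It is then enough to compare $h_\mu$ with $h_\nu$ when $\mu$ has $i$ rows and $\nu$ is $\mu$ without its last box $(i,l)$.

Let $\varphi_\mu=J_\mu/\sqrt{h_\mu}$. Comparing terms of top degree and using Lemma \ref{lem:jack}(2), we find
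\begin{equation}\label{eq:offdiag}
\langle S\varphi_\nu,\varphi_\mu\rangle=\pi(\nu,\mu)\sqrt{h_\mu/h_\nu},\qquad \pi(\nu,\mu)=n\binom\mu\nu\frac{G_\mu}{G_\nu}.
\end{equation}
Multiplication by $S$ is self-adjoint, so Lemma \ref{lem:jacobi} gives $\langle S\varphi_\nu,\varphi_\mu\rangle^2=v_i^+(\nu)v_i^-(\mu)$. Here
\begin{align*}
v_i^+(\nu)&=\pi(\nu,\mu)\,\frac{(\lambda+c-1-\theta(n-1))(\theta p+c)}{(\lambda+2c-1)(\lambda+2c)}\prod_{j\ne i}\Big(1+\frac\theta{z_j-1}\Big),\\
v_i^-(\mu)&=\binom\mu\nu\frac{\theta q+c}{(\lambda+2c)(\lambda+2c+1)}\prod_{j\ne i}\Big(1-\frac\theta{z_j}\Big).
\end{align*}
Over $j>i$, the two products telescope to $\frac{\lambda+c-1-\theta(i-1)}{\lambda+c-1-\theta(n-1)}$ and $\frac{\lambda+c-\theta n}{\lambda+c-\theta i}$. Hence $nG_\mu h_\mu=G_\nu h_\nu T_\mu(i,l)$. The other boxes have the same factor $T$ in $\nu$ and in $\mu$, so the lemma follows by induction.
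\end{proof}

For the diagram with one box, $J_{(1)}=\bar x-\alpha$. Writing $T_1=T_{(1)}(1,1)$, we obtain
\begin{equation}\label{eq:var}
T_1=\frac{\alpha(1-\alpha)(m-n)}{(1+\lambda)(m-1)},\qquad \sigma^2:=\operatorname{Var}_\rho(S)=nT_1=\frac{n^2\alpha(1-\alpha)}D .
\end{equation}

To state the main estimate, define
\[
K_\mu=G_\mu\,M^{|\mu|-\eps(\mu)}(1+\theta)^{\mu_{n-1}},\qquad \chi_\mu=\prod_{k\ge1}\frac{k^{-kj_k/4}}{\sqrt{j_k!}} .
\]
The weights $\chi_\mu\le1$ do not depend on the parameters. Summing over all Young diagrams, we have for every $A>0$
\begin{equation}\label{eq:chi}
\sum_\mu A^{|\mu|}\chi_\mu=\prod_{k\ge1}\sum_{j\ge0}\frac{(A^kk^{-k/4})^j}{\sqrt{j!}}<\infty .
\end{equation}

\begin{lemma}\label{lem:terms}
We have $K_\mu\le C^{|\mu|}\chi_\mu^2$. Moreover, there is a universal constant $C_0>0$ such that the following holds when $\lambda t\ge C_0$.
\begin{itemize}
\item[(i)] If $a\ge\eta\lambda/N$ with $\eta\in(0,1]$, then $U_\mu(t)\le C^{|\mu|}\sqrt{K_\mu}\,\big(\sqrt Me^{-\lambda t}\big)^{\eps(\mu)}\eta^{-\mu_{n-1}}$.
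\item[(ii)] If $m\ge4n$, then $U_\mu(t)\le C^{|\mu|}K_\mu\big(Ne^{-\lambda t}\big)^{\eps(\mu)}$.
\end{itemize}
\end{lemma}

\begin{proof}
In each row, $l-1$ and the arm length take the same set of values. So $[\theta n]_\mu\le\prod(\theta n+\arm)$, and
\[
\frac{\theta n+\arm}{\theta(\leg+1)+\arm}\le\frac n{\leg+1}.
\]
In $H'_\mu$, the boxes with $\leg=0$ contribute $\prod_kj_k!$, and any other box contributes at least $1+\theta\,\leg$. Therefore
\begin{equation}\label{eq:G}
G_\mu\le\prod_k\frac1{j_k!}\Big(k!\prod_{i=1}^{k-1}(1+\theta i)\Big)^{-j_k}.
\end{equation}
The expression in parentheses is at least $e^{-2k}k^k(1+\theta k)^{k-1}$. On the other hand, for $k\le n$,
\begin{equation}\label{eq:M}
M\le2m(1+\theta m)\le2(m/k)^2\,k(1+\theta k),
\end{equation}
and $(2(m/k)^2)^{k-\eps_k}\le C^k$ because $k-\eps_k\le k^2/m$. Leaving aside the factors $1/j_k!$, a column of length $k$ thus contributes to $K_\mu$ at most $C^kk^{-\eps_k}(1+\theta k)^{1-\eps_k}$, multiplied by $1+\theta$ if the column is long. By \eqref{eq:eps} this is at most $C^kk^{-k/2}$. This proves the bound on $K_\mu$.

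Let $I_1,\dots,I_5$ be the inverses of the five factors in \eqref{eq:T}. We bound them in turn.
\begin{itemize}
\item $I_1=2+\theta(q-p)/(\theta p+c)$ is non-increasing in $c$. So $I_1\le\omega_i/\alpha$ for $i<n$, and $I_1\le(a+b)/a$ for $i=n$.
\item $I_2\le2$, since $p\le q$.
\item For $i<n$ we have $I_3=1+\theta(n-i)/(a+b+\theta(n-i-1)+l-1)$. This is at most $3$ for $i\le n-2$, and at most $1+\theta/(a+b)$ for $i=n-1$.
\item $I_4\le3$ if $l\ne2$. If $l=2$, then $I_4=1+1/g_i$, which is at most $\omega_ie^{1/\lambda}$ for $i<n$.
\item For $j<i$ we have $\mu_j\ge l$, so $z_j\ge\lambda+2c+1+\theta(i-j)>1$. Drop the factors $1+\theta/(z_j-1)$ and insert this lower bound in the others. The product telescopes, and $I_5\le\lambda+2l-1\le(1+\lambda)e^{2(l-1)/\lambda}$.
\end{itemize}

Assume that $a\ge\eta\lambda/N$. By \eqref{eq:omega}, the product of $I_1I_3$ over a column of length $k\le n-2$ is at most $C^k\alpha^{-k}$. For a long column it is at most $C^k\alpha^{-k}\,\theta p/a$, because
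\[
1+\frac\theta{a+b}\le\frac{\theta p}a,\qquad \Big(1+\frac\theta{a+b}\Big)\frac{a+b}a\le\frac\lambda a=\frac{\theta p}{\alpha a}.
\]
The assumption gives $\theta p/a=1+(n-1)\theta/a\le n^2(1+\theta)/\eta$. For the box $(n,2)$, it gives $I_4=1+1/(a+b)\le2ne^{1/\lambda}/\eta$. In a long column, the powers of $n$ are absorbed in $C^k$. Altogether,
\[
h_\mu^{-1}\le C^{|\mu|}e^{2\zeta(\mu)}G_\mu M^{|\mu|}\Big(\frac{1+\theta}{\eta^2}\Big)^{\mu_{n-1}}.
\]
Now $U_\mu(t)\le e^{-E_\mu t}\|J_\mu\|_\infty h_\mu^{-1/2}$, and $e^{-\lambda t\zeta(\mu)}$ absorbs the powers of $e^{\zeta(\mu)}$ when $\lambda t\ge C_0$. With Lemma \ref{lem:sup}, this proves (i).

Assume now that $m\ge4n$, so that $g_i\ge a+b\ge\lambda/2$. Then $I_3\le3$ and $I_4\le3e^{(l-1)/\lambda}$ for every box. Also $I_1(\theta p+c)/(\lambda+c)\le2$. Hence
\[
\frac{[\theta p]_\mu}{[\lambda]_\mu h_\mu}\le C^{|\mu|}e^{2\zeta(\mu)}G_\mu N^{|\mu|}.
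\]
Both bounds of Lemma \ref{lem:sup}, together with $N\le M$, give (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
Write $z=e^{-\lambda(t-t_*)}$.

\emph{Upper bound.} If $N\le\sqrt M$, it is contained in Proposition \ref{prop:reg}. Otherwise $z=\sqrt Me^{-\lambda t}$. We may assume that $z\le e^{-C_0-1}$, so that $t'=t-1/\lambda$ satisfies $\lambda t'\ge C_0$. Lemma \ref{lem:pert} with $\delta=z\lambda/N$ and $h=1/\lambda$ gives
\[
d(t)\le d'(t')+2z .
\]
The new parameters satisfy $\lambda\le\lambda'\le2\lambda$, $N\le N'\le2N$ and $\alpha\le\alpha'\le1/2$. Thus $\sqrt{M'}e^{-\lambda't'}\le4z$, and $a'\ge\eta\lambda'/N'$ with $\eta=z/2$. By Lemma \ref{lem:terms}, for $\mu\ne\emptyset$,
\[
U'_\mu(t')\le C^{|\mu|}\chi_\mu\,z^{\eps'(\mu)-\mu_{n-1}}\le C^{|\mu|}\chi_\mu\,z .
\]
Indeed, by \eqref{eq:eps} each column contributes at least $1$ to the exponent. Summing with \eqref{eq:chi}, we get $d'(t')\le Cz$.

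\emph{Lower bound.} The mean of $S$ under $P_t(\one,\cdot)$ is $\bar S_t=n\alpha+n(1-\alpha)e^{-\lambda t}$. Let $V_t$ be its variance. Since $\sum_ix_i(1-x_i)\le S$ and $\bar S_s\le e^{\lambda(t-s)}\bar S_t$,
\[
V_t=2\int_0^te^{-2\lambda(t-s)}P_s\Big(\sum_ix_i(1-x_i)\Big)(\one)\,ds\le\frac{2\bar S_t}\lambda .
\]
We need another bound for small $\lambda$. By \eqref{eq:ek} and $L_0e_k=0$, we have $P_te_k=e_k\circ\phi_t$ in the interior of $\W$. Hence $2P_te_2\le(P_tS)^2$ on $\W$. As $S^2\le2e_2+S$, this gives $V_t\le\bar S_t$.

Therefore $V_t\le3\bar S_t/(1+\lambda)$, and $\sigma^2$ obeys the same bound by \eqref{eq:var}. The means of $S$ under $P_t(\one,\cdot)$ and $\rho$ differ by at least $ne^{-\lambda t}/2$. Chebyshev's inequality at their midpoint yields
\[
1-d(t)\le96\,\frac{\alpha e^{2\lambda t}+e^{\lambda t}}N\le96\,(z^{-2}+z^{-1}).
\]
This proves the lower bound when $z\ge1$, and it is trivial when $z<1$.

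\emph{Consequences.} Assertion (i) follows from \eqref{eq:mixing}. Since $\frac12\log N\le\lambda t_*\le\log N$, there is a cutoff when $N\to\infty$. If $N$ is bounded along a subsequence, then so is $\lambda\tmix(1/4)$. But the test function $\bar x$ shows that $d(t)\ge e^{-\lambda t}/2$, so $\lambda\tmix(\delta)\ge\log(1/(2\delta))$. Taking $\delta$ small rules out a cutoff.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:small}]
Let $n\in\{2,3\}$, $p=n-1+1/\theta$ and $q=n$, and let $\theta\to\infty$. By \eqref{eq:ek}, $Le_n=e_{n-1}-Ee_n$, where $E=\lambda\eps_n$ is of order $\theta$ and $\eps_n\to n^2/(2n-1)<2$. Fix $u$ and let $t=t_*+u/\lambda$. Since $e^{\lambda t_*}$ is of order $\sqrt\theta$, we have $e^{Et}=o(E)$.

Let $X$ be the Feller process started from $\one$. By Dynkin's formula, $e^{Et}e_n(X_t)\ge1+\mathcal M_t$, where $\mathcal M$ is the martingale part of the left-hand side. We have $\sum_ix_i(1-x_i)(\partial_ie_n)^2\le ne_n$ and $\E\,e_n(X_s)\le e^{-Es}+n/E$. Hence
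\[
\E\,\mathcal M_t^2\le2n\int_0^te^{2Es}\big(e^{-Es}+n/E\big)\,ds\longrightarrow0 .
\]
So $E\,e_n(X_t)\to\infty$ in probability, while $E\,\rho(e_n)\le n$. Thus $d(t)\to1$, however large $u$ is.
\end{proof}

\section{Proof of Theorem \ref{thm:profile}}\label{sec:profile}

We begin with an estimate on the numbers $s_\mu=\langle S\varphi_\mu,\varphi_\mu\rangle$, which is needed in the Gaussian case.

\begin{lemma}\label{lem:diag}
For each fixed diagram $\mu$ there is a constant $C_\mu$ such that $|s_\mu-s_\emptyset|\le C_\mu/(1+\lambda)$ for all $n\ge C_\mu$ and all $\beta,p,q$.
\end{lemma}

\begin{proof}
By continuity we may assume that the parameters are generic. Lemma \ref{lem:jacobi} gives $s_\mu=\sum_i(v_i^++v_i^-)$. The rational function
\[
z\longmapsto\frac{\big(z+\frac{a+b-1}2\big)\big(z+\frac{a-b+1}2\big)}{(2z+1)(2z+\theta)}\prod_{j=1}^n\frac{(z+\theta)^2-y_j^2}{z^2-y_j^2}
\]
has residue $\theta v_i^\pm$ at $\pm y_i$. Its residues at $-\theta/2$ and at infinity do not depend on $\mu$. Its residue at $-1/2$ is
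\[
\frac{(a+b-2)(a-b)}{8(\theta-1)}\prod_{j=1}^n\Big(1-\frac{\theta(\theta-1)}{y_j^2-1/4}\Big).
\]
If $\mu$ has at most $\ell$ rows, with $\ell<n$, the product over $j>\ell$ telescopes. We obtain
\[
s_\mu-s_\emptyset=\frac{(b-a)(a+b-2\theta)}{8\theta(\theta-1)}\,(Q_\mu-Q_\emptyset),
\]
where
\[
Q_\mu=\Big(1+\frac{2(\theta-1)}{g_{\ell+1}}\Big)\prod_{j\le\ell}\Big(1-\frac{\theta(\theta-1)}{(\mu_j+g_j/2)(\mu_j-1+g_j/2)}\Big)
\]
does not depend on the choice of $\ell$. Note that $|(b-a)(a+b-2\theta)|\le\lambda^2$. Let $\ell$ be the number of rows of $\mu$, and take $n$ so large that $g_{\ell+1}\ge\lambda/2$.

If $\lambda\ge8$, use this $\ell$ for both $Q_\mu$ and $Q_\emptyset$. All the factors are bounded, and corresponding factors differ by $O(\theta|\theta-1|\lambda^{-3})$. So $s_\mu-s_\emptyset=O(1/\lambda)$.

If $\lambda\le8$, then $\theta\le1/2$ for large $n$, and we write $Q_\emptyset=1+2(\theta-1)/\lambda$. The first factor of $Q_\mu$ is $O(1/\lambda)$ and differs from $Q_\emptyset$ by $O(\theta/\lambda^2)$. The product over $j\le\ell$ is $1+O(\theta/\lambda)$, because $\mu_j\ge1$. So $Q_\mu-Q_\emptyset=O(\theta/\lambda^2)$ and $s_\mu-s_\emptyset=O(1)$.
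\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
We prove the convergence of $d_x(t)$ for any sequence $t$ that differs from the stated time by $o(1/\lambda)$. It is enough to do so along subsequences, so we assume that $\theta$ and $\lambda$ converge in $[0,\infty]$. Note that $\lambda t\to\infty$ and, by \eqref{eq:M},
\begin{equation}\label{eq:tsize}
\lambda t=O\big(\log m+\log(1+\theta)\big).
\end{equation}

\emph{Step 1: domination.}
In case (i), apply Lemma \ref{lem:pert} with $\delta=\lambda/(nN)$ and $h=1/(\lambda\sqrt n)$. It gives
\[
d'_x(t+h)-2/\sqrt n\le d_x(t)\le d'_x(t-h)+2/\sqrt n .
\]
Since $N\alpha\to\infty$, the ratios $p'/p$, $q'/q$, $\lambda'/\lambda$ and $D'/D$ tend to $1$. Since $\lambda t\le\log N+O(1)$, we also have $\lambda'(t\pm h)-\lambda t\to0$. It is thus enough to treat the primed process. In other words, we may assume that $a\ge\eta\lambda/N$ with $\eta=1/(2n)$. Then $\eta^{-\mu_{n-1}}\le C^{|\mu|}$, because $|\mu|\ge(n-1)\mu_{n-1}$. Also $\sqrt Me^{-\lambda t}$ is bounded.

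In cases (ii) and (iii), $N\alpha=np/m+\theta np$ is bounded. Hence
\begin{equation}\label{eq:sparse}
m/n\to\infty,\qquad \alpha\to0,\qquad\theta p\to0,\qquad \theta n\to0,\qquad D\sim N,\qquad\gamma\sim N\alpha ,
\end{equation}
and $Ne^{-\lambda t}$ is bounded.

In all cases, Lemma \ref{lem:terms} gives $U_\mu(t)\le A^{|\mu|}\chi_\mu$ for large $n$, with $A$ independent of $n$. By \eqref{eq:chi}, the tails of the series \eqref{eq:series} are small in $L^1(\rho)$, uniformly in $n$ and $x$. We may therefore study each diagram separately.

\emph{Step 2: a fixed diagram.}
If $\theta\to0$, call $\mu$ \emph{dominant} when it has at most one column. If $\theta\to\infty$, call it dominant when it has at most one row. Otherwise every diagram is called dominant. A subdiagram of a dominant diagram is dominant.

Fix $\mu$ and let $k=|\mu|$. If $\mu$ is not dominant, then Lemma \ref{lem:jack}(2) and \eqref{eq:G} give
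\begin{equation}\label{eq:nondom}
G_\mu\le\frac1{k!}-G_{1^k}=O\Big(\theta+\frac1n\Big)\quad\text{if }\theta\to0,\qquad G_\mu\le\frac1{1+\theta}\quad\text{if }\theta\to\infty .
\end{equation}
For large $n$ we have $K_\mu\le G_\mu M^{k^2/m}=O\big(G_\mu(1+\theta)^{k^2/m}\big)$. So $K_\mu\to0$, and $U_\mu(t)\to0$ by Lemma \ref{lem:terms}.

Formula \eqref{eq:T} shows that, in any fixed diagram,
\begin{equation}\label{eq:Tsim}
T_\mu(i,l)\sim T_1\qquad\text{if }l=1\text{ or if }\theta\not\to0 .
\end{equation}
Now let $\mu$ be dominant. All its contents are $o(\theta n)$. By \eqref{eq:tsize}, $\theta t\to0$ if $\theta$ is bounded, and $t\to0$ if $\theta\not\to0$. Hence $(E_\mu-k\lambda)t\to0$.

By Lemma \ref{lem:jack}(1), the coefficient of $x_1\cdots x_k$ in $\Omega_\mu$ is equivalent to $k!/n^k$. The other coefficients are non-negative and $\Omega_\mu(\one)=1$. So $\Omega_\mu-\bar x^k\to0$ uniformly on $\W$, and likewise for the subdiagrams of $\mu$. In \eqref{eq:chains}, the $j$-th fraction is equivalent to $\alpha/j$. Using also Lemma \ref{lem:norm} and \eqref{eq:var}, we obtain
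\begin{equation}\label{eq:dom}
e^{-E_\mu t}\sim e^{-k\lambda t},\qquad h_\mu^{-1}\sim G_\mu\Big(\frac D{\alpha(1-\alpha)}\Big)^k,\qquad J_\mu(x)=(\bar x-\alpha)^k+o(1).
\end{equation}

\emph{Step 3: proof of (i).}
Let $Z=(S-n\alpha)/\sigma$, and let $\Theta_k=k!\sum\sqrt{G_\mu}\,\varphi_\mu$, where the sum is over the dominant diagrams of size $k$. Then $\Theta_0=1$, $\Theta_1=Z$ and $\|\Theta_k\|_2^2\le k!$. By Step 2, the terms of size $k$ in \eqref{eq:series} add up to
\[
\frac{(re^{-u})^k}{k!}\,\Theta_k+o(1)\qquad\text{in }L^1(\rho).
\]
We claim that for $k\ge1$,
\begin{equation}\label{eq:hermite}
Z\Theta_k=\Theta_{k+1}+k\Theta_{k-1}+o(1)\qquad\text{in }L^2(\rho).
\end{equation}

By Lemma \ref{lem:jacobi}, the matrix $Z_{\mu\nu}=\langle Z\varphi_\mu,\varphi_\nu\rangle$ only links diagrams that are equal or differ by one box. By \eqref{eq:var}, $\sigma(1+\lambda)$ is of order $\sqrt\gamma$. So $Z_{\mu\mu}\to0$ by Lemma \ref{lem:diag}. If $\nu\nearrow\mu$, then \eqref{eq:offdiag} gives
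\[
Z_{\mu\nu}=\binom\mu\nu\sqrt{\tau\,G_\mu/G_\nu},\qquad \tau=\frac{nG_\mu h_\mu}{G_\nu h_\nu T_1}.
\]
By \eqref{eq:Tsim}, $\tau\to1$ if $\mu$ is dominant or if $\theta\to\infty$.

Suppose that $\nu$ is dominant and $\mu$ is not. Then $G_\nu\to1/|\nu|!$, and we check that $Z_{\mu\nu}\to0$. If $\theta\to\infty$, this follows from \eqref{eq:nondom}. If $\theta\to0$, the added box is $(1,2)$, and \eqref{eq:T} and \eqref{eq:Tsim} give
\[
\tau\sim\frac{T_\mu(1,2)}{T_1}=O\Big(\frac{\theta p+1}{\alpha(1+\lambda)}\Big)=O\Big(1+\frac n{N\alpha}\Big).
\]
Since $\theta n/(N\alpha)\le1/p$ and $N\alpha\to\infty$, \eqref{eq:nondom} shows that $\tau G_\mu\to0$, as required.

Only the entries between dominant diagrams remain. The coefficient of $\varphi_\mu$ in $Z\Theta_k$, for a dominant $\mu$ of size $k+1$, is
\[
k!\sqrt{G_\mu}\sum_{\nu\nearrow\mu}\binom\mu\nu+o(1)=(k+1)!\sqrt{G_\mu}+o(1).
\]
Evaluating Lemma \ref{lem:jack}(2) at $\one$ gives $\sum_{\mu:\nu\nearrow\mu}\binom\mu\nu G_\mu=G_\nu$. So the coefficient of $\varphi_\nu$, for a dominant $\nu$ of size $k-1$, is $k!\sqrt{G_\nu}+o(1)$. This proves \eqref{eq:hermite}.

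Relation \eqref{eq:hermite} is the recurrence of the monic Hermite polynomials $\mathrm{He}_k$. Since $Z$ is tight under $\rho$, an induction shows that $\Theta_k-\mathrm{He}_k(Z)\to0$ in probability. For $k\ge1$, the variables $\Theta_k$ are centred and bounded in $L^2$. Hence every limit point $\xi$ in law of $Z$ satisfies $\E\,\mathrm{He}_k(\xi)=0$ for all $k\ge1$, and is a standard Gaussian variable. By uniform integrability and Step 1, with $v'=re^{-u}$,
\[
d_x(t)\longrightarrow\frac12\E\Big|\sum_{k\ge1}\frac{v'^k}{k!}\mathrm{He}_k(\xi)\Big|=\frac12\E\big|e^{v'\xi-v'^2/2}-1\big|=\|\mathcal N(v,1)-\mathcal N(0,1)\|_{\TV}.
\]

\emph{Step 4: proof of (ii) and (iii).}
By \eqref{eq:sparse}, $r\ge0$ and the dominant diagrams are the columns. Let $\Phi_j=e_j/\rho(e_j)$, a probability density with respect to $\rho$. Since $\rho(\Omega_{1^j})\sim\alpha^j$, formula \eqref{eq:chains} gives
\[
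\alpha^{-k}J_{1^k}=\sum_{j=0}^k\binom kj(-1)^{k-j}\Phi_j+o(1)\qquad\text{in }L^1(\rho).
\]
By \eqref{eq:dom}, the coefficient of $\alpha^{-k}J_{1^k}$ in \eqref{eq:series} tends to $v^k/k!$. Summing over $k$ with Step 1, we get
\begin{equation}\label{eq:mixture}
p_t(x,\cdot)=e^{-v}\sum_{j=0}^n\frac{v^j}{j!}\,\Phi_j+o(1)\qquad\text{in }L^1(\rho).
\end{equation}

Let $X$ have law $\rho$ and let $w=(1+\lambda)X$. Then $\Phi_j(X)=(1+o(1))\,j!\,e_j(w)/\gamma^j$, with a deterministic $o(1)$. Let $\kappa$ be the limit of $\kappa_\lambda$. Its moments are
\[
\kappa[k]=\lim\frac{k!\,(1+\lambda)^k}{(1+\lambda)\cdots(k+\lambda)}\le k!\,.
\]
Fix $\mu$ with $\ell$ rows, and let $\mathrm{aut}(\mu)$ be the product of the factorials of the multiplicities of its non-zero row lengths. By \eqref{eq:sparse},
\[
\frac{[\theta n]_\mu}{H_\mu}\sim\frac{n^\ell}{\mathrm{aut}(\mu)},\qquad [\theta p]_\mu\sim(\theta p)^\ell\prod_{i\le\ell}(\mu_i-1)!,\qquad [\lambda]_\mu\sim\prod_{i\le\ell}\lambda(\lambda+1)\cdots(\lambda+\mu_i-1).
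\]
So Lemma \ref{lem:jack}(4) gives, for the monic Jack polynomial $\mathsf P_\mu$,
\begin{equation}\label{eq:moments}
\E\,\mathsf P_\mu(w)\sim\frac{\gamma^\ell}{\mathrm{aut}(\mu)}\prod_{i\le\ell}\kappa[\mu_i-1].
\end{equation}
Since $\theta\to0$, the matrix expressing the monomial symmetric polynomials $\mathsf m_\mu$ of a given degree in terms of the $\mathsf P_\mu$ tends to the identity.

In case (ii), let $\xi=(\xi_i)$ have law $\Pi(\Lambda)$. By Campbell's formula, the limit of \eqref{eq:moments} is $\E\,\mathsf m_\mu(\xi)$. Hence, for each $k$, all the mixed moments of $(e_1,\dots,e_k)(w)$ converge to those of $(e_1,\dots,e_k)(\xi)$.

These moments determine the law on $\mathcal C=\{0\le e_j\le e_1^j,\ 1\le j\le k\}$. Indeed, $\kappa[j]\le j!$ implies that $e_1(\xi)$ has finite exponential moments of all orders less than $1$. So for each polynomial $f$, the function $z\mapsto\E[fe^{-ze_1}]$ is analytic for $\operatorname{Re}z>-1$ and is determined by the moments. The functions $fe^{-ze_1}$ with $z>0$ span a dense subspace of $C_0(\mathcal C)$, by the Stone--Weierstrass theorem. We thus have convergence in law, and \eqref{eq:mixture} gives
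\[
d_x(t)=\int(1-p_t(x,\cdot))_+\,d\rho\longrightarrow\E\Big(1-e^{-v}\prod_i\Big(1+\frac{v\xi_i}{\gamma_0}\Big)\Big)_+ .
\]
The variable $e^{-v}\prod_i(1+v\xi_i/\gamma_0)$ is the density of $\Pi(\Lambda+v\kappa)$ with respect to $\Pi(\Lambda)$. This proves (ii).

In case (iii), divide \eqref{eq:moments} by $\gamma$. Only the diagrams with one row survive, so $\E[\Phi_1(X)\,e_1(w)^k]\to\kappa[k]$ for all $k$. Hence the law of $e_1(w)$ under $\Phi_1\rho$ converges to $\kappa$, which has no atom at $0$. For $\delta>0$,
\[
\limsup\E\big[\Phi_1(X)\wedge1\big]\le\limsup\Big(\E\big[\Phi_1(X);e_1(w)\le\delta\big]+\frac{N\alpha}\delta\Big)\le\kappa([0,\delta]).
\]
So $\Phi_1\to0$ in $\rho$-probability. The same holds for $\Phi_j\le(1+o(1))\Phi_1^j$, for each $j\ge1$. By \eqref{eq:mixture}, $p_t(x,\cdot)\to e^{-v}$ in $\rho$-probability, and $d_x(t)\to1-e^{-v}$.

\emph{Step 5: the worst case.}
The three limits are non-decreasing in $v$. This is clear for (i) and (iii). For (ii), let $v_1<v$. Keep each point with probability $v_1/v$ and add an independent Poisson process of intensity $(1-v_1/v)\Lambda$. This operation fixes $\Pi(\Lambda)$ and sends $\Pi(\Lambda+v\kappa)$ to $\Pi(\Lambda+v_1\kappa)$, so it cannot increase the distance. The statement about $d$ follows by applying (i)--(iii) to $x=\one$, and to subsequences of nearly maximising starting points.
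\end{proof}

\section{Appendix}

A partition $\mu=(\mu_1\ge\dots\ge\mu_n\ge0)$ is identified with its Young diagram $\{(i,l):1\le l\le\mu_i\}$, which has $|\mu|$ boxes. The column of length $k$ is denoted by $1^k$. The box $(i,l)$ has content $c=l-1-\theta(i-1)$ and arm length $\arm=\mu_i-l$. Its leg length $\leg$ is the number of boxes $(i',l)\in\mu$ with $i'>i$. With products and sums taken over the boxes of $\mu$, we set
\begin{gather*}
[z]_\mu=\prod(z+c),\qquad H_\mu=\prod(\arm+\theta\,\leg+\theta),\qquad H'_\mu=\prod(\arm+\theta\,\leg+1),\\
G_\mu=\frac{[\theta n]_\mu}{n^{|\mu|}H_\mu H'_\mu},\qquad E_\mu=\sum(\lambda+2c),\qquad y_i(\mu)=\mu_i+\theta(n-i)+\frac{a+b-1}2 .
\end{gather*}
We write $\nu\nearrow\mu$ if $\mu$ is obtained from $\nu$ by adding one box, denoted by $\mu/\nu$. If this box is in row $i$, we define the positive numbers
\[
\binom\mu\nu=(\mu_i+\theta(n-i))\prod_{j\ne i}\Big(1-\frac\theta{y_i(\mu)-y_j(\mu)}\Big),\qquad \pi(\nu,\mu)=\prod_{j\ne i}\Big(1+\frac\theta{y_i(\nu)-y_j(\nu)}\Big).
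\]

Let $\mathsf P_\mu$ be the monic Jack polynomial in $n$ variables with Jack parameter $1/\theta$, and let $\Omega_\mu=\mathsf P_\mu/\mathsf P_\mu(\one)$. These polynomials are homogeneous of degree $|\mu|$ and form a basis of the symmetric polynomials. In the next lemma, (1) comes from \cite{Sta,KS}, (2) from \cite{Sta,Las1,Kan}, (3) from \cite{Las1,Las2,BF}, and (4) is Kadell's integral \cite{Kad}.

\begin{lemma}[Jack polynomials]\label{lem:jack}\leavevmode
\begin{enumerate}
\item[(1)] We have $\mathsf P_{1^k}=e_k$ and $\mathsf P_\mu(\one)=[\theta n]_\mu/H_\mu$. The difference $\mathsf P_\mu-\mathsf m_\mu$ is a combination of monomial symmetric polynomials whose coefficients are non-negative, do not depend on $n$, and tend to $0$ with $\theta$. If $k=|\mu|\le n$, the coefficient of $x_1\cdots x_k$ in $\Omega_\mu$ is $k!\,\theta^k/[\theta n]_\mu$.
\item[(2)] We have
\[
\sum_{|\mu|=k}G_\mu=\frac1{k!},\quad\ \sum_{\nu\nearrow\mu}\binom\mu\nu=|\mu|,\quad\ S\,\Omega_\nu=\sum_{\mu:\nu\nearrow\mu}\pi(\nu,\mu)\Omega_\mu,\quad\ \pi(\nu,\mu)=n\binom\mu\nu\frac{G_\mu}{G_\nu}.
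\]
\item[(3)] $\displaystyle L\Omega_\mu=-E_\mu\Omega_\mu+\sum_{\nu\nearrow\mu}\binom\mu\nu\big(\theta p+c(\mu/\nu)\big)\Omega_\nu$.
\item[(4)] $\rho(\Omega_\mu)=[\theta p]_\mu/[\lambda]_\mu$.
\end{enumerate}
\end{lemma}

Every box satisfies $\lambda+2c\ge a+b>0$. So by (3) there is a unique polynomial $J_\mu\in\Omega_\mu+\operatorname{span}\{\Omega_\nu:\nu\subsetneq\mu\}$ such that $LJ_\mu=-E_\mu J_\mu$. It depends continuously on $a,b,\theta>0$, and it is the multivariate Jacobi polynomial of \cite{Las2,BF}. The recurrence below is van Diejen's first Pieri formula \cite{vD}, written in our variables.

\begin{lemma}[Jacobi polynomials]\label{lem:jacobi}
The $J_\mu$ form an orthogonal basis of $L^2(\rho)$. Let $R_\mu=J_\mu/J_\mu(0,\dots,0)$, and let $\mu^{\pm i}$ be $\mu$ with $\mu_i$ replaced by $\mu_i\pm1$. Then, as an identity between rational functions of $(a,b,\theta)$,
\[
S\,R_\mu=\sum_{i=1}^n\Big[v_i^+(\mu)\big(R_\mu-R_{\mu^{+i}}\big)+v_i^-(\mu)\big(R_\mu-R_{\mu^{-i}}\big)\Big],
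\]
where, with $y_j=y_j(\mu)$ and $z=\pm y_i$,
\[
v_i^\pm(\mu)=\frac{\big(z+\frac{a+b-1}2\big)\big(z+\frac{a-b+1}2\big)}{2z(2z+1)}\prod_{j\ne i}\frac{(z+\theta)^2-y_j^2}{z^2-y_j^2}.
\]
The coefficient $v_i^\pm(\mu)$ vanishes when $\mu^{\pm i}$ is not a partition.
\end{lemma}

\end{document}
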